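# A Filter-Guided ADMM for Lipschitz Couplings, Nonconvex Sets, and Discontinuous Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Baraldi, Leyffer, and Wild use a filter to globalize the alternating direction method of multipliers (ADMM) for twice differentiable problems with nonlinear equations and simple bounds. They leave open the treatment of Lipschitz data, nonsmooth regularizers, and decreasing penalty parameters. We give a randomized ADMM-filter method that allows all three, together with arbitrary closed block sets. Almost surely, it either approaches stationary points of the constraint violation, or all of its limit points are asymptotic Karush–Kuhn–Tucker (KKT) points. The latter are KKT points under a condition much weaker than linear independence, which holds automatically for piecewise polyhedral constraints. The normal cones of the block sets are never convexified. We also bound the work independently of the dimension, and apply the results to robust sparse nonnegative matrix factorization.

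**Keywords** Nonsmooth nonconvex optimization, ADMM, augmented Lagrangian, filter methods

**Mathematics Subject Classification** 90C26, 90C30, 49J52

## 1 Introduction

We consider the multiblock problem

$$\min_{x\in\mathbb R^n}\ f(x)+\sum_{i=1}^p g_i(x_i)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p, \tag{1}$$

where $x=[x_1;\dots;x_p]$. The coupling functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are only locally Lipschitz, the sets $\mathcal X_i$ are closed, and the regularizers $g_i$ are lower semicontinuous. This class includes $\ell_1$ misfits, ReLU networks, $\ell_0$ and rank penalties, and sparsity, complementarity, and integer constraints.

The main theorem of Baraldi, Leyffer, and Wild [4, Theorem 3.1] concerns the case in which $f$ and $c$ are $C^2$, $g_i=0$, and $\mathcal X$ is a box. It lists three outcomes for an ADMM-filter method. In the one with unbounded penalties, a limit point is a KKT point if the linear independence constraint qualification (LICQ) holds, and a Fritz John (FJ) point otherwise. By modifying the method, we strengthen this theorem in three ways.

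1. We prove convergence for the whole class (1). The penalty parameter may be lowered after every outer iteration, and no restoration solver is assumed (Theorem 3.1).
2. We obtain asymptotic KKT conditions with no constraint qualification. We obtain KKT conditions and bounded multipliers under an error bound for smooth constraints, and unconditionally for piecewise polyhedral ones (Proposition 3.1).
3. We show that $O(\epsilon^{-3})$ sweeps and, in expectation, $O(p\epsilon^{-5})$ partial gradients produce either an $\epsilon$-KKT point or an approximate stationary point of the violation (Theorem 3.2).

### 1.1 Background

Filters were introduced by Fletcher and Leyffer [13]. The analysis in [4] rests on the augmented Lagrangian filter of Leyffer and Vanaret [20]. Other ADMM-type methods for smooth nonlinear constraints appear in [6, 16, 24], and recent complexity results for smooth or convex-composite data include [30, 31].

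Two lines of work come closest to (1). De Marchi, Jia, Kanzow, and Mehlitz [12] allow lower semicontinuous regularizers, but need continuously differentiable $f$ and $c$. Xiao, Ding, Hu, and Toh [27] allow nonsmooth $f$ and $c$, but need a convex $\mathcal X$, path differentiability, and a Sard-type condition; their guarantees are asymptotic. Other nonsmooth augmented Lagrangian schemes presuppose a subproblem solver [19] or a family of smoothing functions [28].

For unconstrained Lipschitz functions, Goldstein's descent step [14] has randomized, dimension-free implementations [10, 11, 25, 29], and randomization is necessary for such bounds [18]. Grimmer and Jia [15] add inequality constraints, given a feasible start. Buzaglo and Kornowski [7] treat constrained stochastic problems and name composite problems as a direction for further work. A block method based on smoothing is given in [23]. We know of no published method that reaches the conditions of Section 2.1 for all of (1) using only function values, gradients, and proximal maps.

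There are two obstacles. First, block minimization stalls on nonsmooth couplings [26]. For $2|x_1-x_2|+x_1+x_2$ on $[0,1]^2$, every diagonal point is a blockwise minimizer, but only the origin is stationary.

Second, a nonconvex set cannot be absorbed into the Lipschitz data without loss. Minimize $x_1+x_2$ over $\mathcal X=\{x\in[-1,1]^2:x_1x_2=0\}$. If $x_1x_2=0$ is imposed through the equation $\min\{|x_1|,|x_2|\}=0$, or through a large penalty on that function, then the origin is stationary in Clarke's sense. The limiting normal cone of $\mathcal X$ at the origin is the union of the axes, and it correctly excludes this point.

We therefore keep two copies of each block, as in penalty decomposition [21]. One copy is minimized exactly, and the other takes randomized block steps. A filter coordinates the two.

### 1.2 Notation

Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball. The matrix $E_i$ embeds block $i$ in $\mathbb R^n$, and $\nabla_i=E_i^T\nabla$. For a locally Lipschitz function $\varphi$, $\partial\varphi$ is the Clarke subdifferential, and

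$$\partial_r\varphi(x)=\operatorname{conv}\bigcup_{q\in\mathbb B(x,r)}\partial\varphi(q)$$

is the Goldstein subdifferential. The sum rule for $\partial$, together with its upper semicontinuity and convex values [9, Chapter 2], gives two facts.

- **(G1)** If $\varphi-\psi$ is $e$-Lipschitz near $\mathbb B(x,r)$, then $\partial_r\varphi(x)\subseteq\partial_r\psi(x)+\mathbb B(0,e)$.
- **(G2)** If $x^j\to x$, $r_j\to0$, $v^j\in\partial_{r_j}\psi(x^j)$, and $v^j\to v$, then $v\in\partial\psi(x)$.

Let $G(x)=\sum_i g_i(x_i)$ on $\mathcal X$ and $G=+\infty$ elsewhere. Write $\hat\partial G$ for its regular (Fréchet) subdifferential, and set

$$\begin{aligned}\bar\partial G(x)&=\{\lim\xi^j:\ \xi^j\in\hat\partial G(w^j),\ w^j\to x\},\\ \bar\partial^\infty G(x)&=\{\lim t_j\xi^j:\ \xi^j\in\hat\partial G(w^j),\ w^j\to x,\ t_j\to0^+\}.\end{aligned}\tag{2}$$

No convex hull is taken. The usual limiting and horizon subdifferentials [22] additionally require $G(w^j)\to G(x)$. They coincide with (2) whenever each $g_i$ is continuous on $\mathcal X_i$. They also coincide with (2) for the $\ell_0$ and rank functions, whose regular subdifferentials are cone-valued with closed graphs. For other $G$, our proofs yield the usual objects along any subsequence with $G(w^j)\to G(x)$.

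### 1.3 Roadmap

Section 2 defines the filter and the method. Section 3 proves convergence and the work bound, given a sufficient decrease step. Section 4 constructs that step from single-block updates. Section 5 treats matrix factorization.

## 2 Filters for Split Augmented Lagrangians

Let $z=(x,w)\in\mathbb R^n\times\mathcal X$ and $h(z)=(c(x),\,x-w)$. Problem (1) is equivalent to minimizing $f(x)+G(w)$ subject to $h(z)=0$. For a multiplier $y=(y_c,y_w)$, define

$$\mathcal L_\rho(z,y)=f(x)+G(w)-y^Th(z)+\tfrac\rho2\|h(z)\|^2,\qquad \eta(z)=\|h(z)\|. \tag{3}$$

Throughout, $\lambda=(\lambda_c,\lambda_w)=y-\rho h(z)$ denotes the first-order multiplier estimate at $z$. Expanding the square gives, for every $z'$,

$$\mathcal L_\rho(z',y)-\mathcal L_\rho(z,y)=\mathcal L_0(z',\lambda)-\mathcal L_0(z,\lambda)+\tfrac\rho2\|h(z')-h(z)\|^2. \tag{4}$$

Minimization in $w$ separates into the proximal steps

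$$w_i\in\operatorname*{arg\,min}_{w_i'\in\mathcal X_i}\ g_i(w_i')+\tfrac\rho2\|w_i'-x_i+y_{w,i}/\rho\|^2,\qquad i=1,\dots,p. \tag{5}$$

If $w$ satisfies (5), then (4) gives

$$G(w')\ge G(w)-\lambda_w^T(w'-w)-\tfrac\rho2\|w'-w\|^2\quad\text{for all }w'. \tag{6}$$

In particular, $-\lambda_w\in\hat\partial G(w)$.

### 2.1 Stationarity, Certificates, and Filters

A feasible point $x^*$ of (1) is a *KKT point* if, for some $\lambda_c$,

$$0\in\partial(f-\lambda_c^Tc)(x^*)+\bar\partial G(x^*). \tag{7}$$

It is an *FJ point* if it is a KKT point or if

$$0\in\partial(u_c^Tc)(x^*)+\bar\partial^\infty G(x^*)\quad\text{for some }u_c\ne0. \tag{8}$$

It is an *asymptotic KKT (AKKT) point* if there are $x^j,w^j\to x^*$, multipliers $\lambda_c^j$, and radii $r_j$ such that

$$r_j(1+\|\lambda_c^j\|)\to0,\qquad \operatorname{dist}\big(0;\ \partial_{r_j}(f-(\lambda_c^j)^Tc)(x^j)+\hat\partial G(w^j)\big)\to0. \tag{9}$$

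A pair $z^*=(x^*,w^*)$ with $\eta(z^*)>0$ is *infeasible stationary* if

$$w^*\in\operatorname{proj}_{\mathcal X}(x^*),\qquad 0\in\partial\big(\tfrac12\|c\|^2\big)(x^*)+x^*-w^*. \tag{10}$$

This is a first-order condition for minimizing $\|c\|^2+\operatorname{dist}(\cdot\,;\mathcal X)^2$.

A single gradient does not measure stationarity of a Lipschitz function. We therefore let $\omega$ denote a verified upper bound on the first-order error.

**Definition 2.1 (Certificate)** A tuple $(z,y,\rho,\omega)$ is *certified* if $w$ satisfies (5) and

$$\operatorname{dist}\big(\lambda_w;\ \partial_{\omega/\rho}(f-\lambda_c^Tc)(x)\big)\le\omega. \tag{11}$$

**Definition 2.2 (Filter and Acceptance)** Fix $\gamma\in(0,1)$. A filter $\mathcal F$ is a finite nonempty list of pairs $(\eta_l,\omega_l)$ with $\eta_l\ge0$ and $\omega_l>0$. A pair $(\eta,\omega)$, with $\theta=\max\{\eta,\omega\}$, is *acceptable* if

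$$\eta\le\eta_l-\gamma\theta\quad\text{or}\quad\omega\le\omega_l-\gamma\theta\qquad\text{for every }(\eta_l,\omega_l)\in\mathcal F. \tag{12}$$

This is a two-sided version of the sloping envelope of [8, 20]. The envelope in [4] accepts a sequence in which $\eta$ decreases geometrically while $\omega$ stays constant. Condition (12) forces both measures to zero.

**Lemma 2.1 (Filter Contraction)** *Let $\mathcal F_{k+1}$ arise from $\mathcal F_k$ by adding an acceptable pair. Put $\mu_k=\min_{\mathcal F_k}\max\{\eta_l,\omega_l\}$ and $K=1+\lceil2/\gamma^2\rceil^2$.*

*(a) Every pair with $\theta\le\mu_k/2$ is acceptable to $\mathcal F_k$, and every acceptable pair has $\theta\le\mu_k/\gamma$.*

*(b) For each $s>0$, at most $K$ indices satisfy $\mu_k\in(s/2,s]$. In particular, $\mu_{k+K}\le\mu_k/2$.*

*Proof* If $\theta\le\mu_k/2$, then $(1+\gamma)\theta\le\max\{\eta_l,\omega_l\}$ for every $l$, which gives (12). Conversely, (12) for an entry attaining $\mu_k$ gives $\gamma\theta\le\mu_k$.

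The indices in (b) are consecutive, because $\mu_k$ is nonincreasing. If $k$ and $k+1$ are both among them, the pair added to $\mathcal F_k$ has $s/2<\theta\le s/\gamma$. By (12), any two such pairs differ by more than $\gamma s/2$ in some coordinate. The square $[0,s/\gamma]^2$ is covered by $K-1$ squares of side $\gamma s/2$, and each contains at most one such pair. □

### 2.2 Nonsmooth ADMM-Filter Algorithm

The method calls a *decrease step* at tuples $(z,y,\rho,\omega)$ that satisfy (5). This step either certifies the tuple or returns $x^+$ with

$$\|x^+-x\|\le1,\qquad \mathcal L_\rho(z,y)-\mathcal L_\rho((x^+,w),y)\ge\sigma\,\omega^2/\rho. \tag{13}$$

The constant $\sigma>0$ need not be known.

**Algorithm 1: Nonsmooth ADMM-filter method for (1)**

```
Data: z^(0) ∈ R^n × X,  U ≥ 1 + η(z^(0)),  Y ≥ ‖y^(0)‖,  ρ^(0) ≥ 1,  F_0 = {(U,U)}
 1  for k = 0, 1, ... do
 2     (z, y, ρ) ← (z^(k), y^(k), ρ^(k))
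 3     if L_ρ(z^(0), y) < L_ρ(z, y) then z ← z^(0)       // inner iteration starts
 4     for i = 1, ..., p: update x_i without increasing L_ρ, keeping η(z) ≤ U
 5     update w by (5)
 6     for ω = 1, 1/2, 1/4, ... do
 7        call the decrease step at (z, y, ρ, ω)
 8        if it returns x⁺ then x ← x⁺ and go to 3
 9        if (η(z), ω) is acceptable to F_k then go to 11
10        if ω < η(z) then ρ ← 2ρ and go to 3            // restoration
11     z^(k+1) ← z,   ω^(k+1) ← ω,   λ^(k+1) ← y − ρ h(z)
12     F_(k+1) ← F_k ∪ {(η(z), ω)}
13     y^(k+1) ← projection of λ^(k+1) onto B(0,Y);  choose any ρ^(k+1) ∈ [1, ρ]

Overflow rule: if Line 5 or Line 8 would give η(z) > U, discard that update,
double ρ, and go to 3.
```

Line 4 is the usual ADMM sweep. It may use exact block minimization, inexact minimization, or no change at all; the guarantees come from Lines 5–10. All free choices are assumed to be measurable functions of the past. The multiplier safeguard in Line 13 follows [1], and the comparison in Line 3 follows [21].

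## 3 Global Convergence Proof

**Problem Assumption 3.1 (Lipschitz Coupling and Compactness)** *The functions $f$ and $c$ are locally Lipschitz. Each $\mathcal X_i$ is nonempty and closed. Each $g_i:\mathcal X_i\to\mathbb R$ is lower semicontinuous, bounded below, and bounded on bounded sets. Finally, $\|c(x)\|+\operatorname{dist}(x;\mathcal X)\to\infty$ as $\|x\|\to\infty$.*

The last condition holds if $\|c\|$ is coercive, as assumed in [4], or if $\mathcal X$ is bounded. Under this assumption (5) is solvable, and all iterates lie in the compact set

$$\mathcal K=\{z\in\mathbb R^n\times\mathcal X:\eta(z)\le U\}.$$

Let $\mathcal D$ be the union of the balls $\mathbb B(x,2)$ over $(x,w)\in\mathcal K$. Let $M\ge1$ be a Lipschitz constant on $\mathcal D$ for both $f$ and $x\mapsto(c(x),x)$. Put

$$F_{\rm low}=\min_{\mathcal D}f+\inf G,\qquad \Delta=\sup_{(x,w)\in\mathcal K}\big(f(x)+G(w)\big)-F_{\rm low}<\infty.$$

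The method uses none of these constants. Lemma 4.2 shows that every decrease step terminates almost surely, with $\sigma=2^{-16}M^{-2}$. We work on this event.

The next condition replaces LICQ. It is modeled on quasinormality [5].

**Definition 3.1 (Degeneracy)** A feasible point $x^*$ is *degenerate* if there exist

- points $z^j=(x^j,w^j)\to(x^*,x^*)$ with $\eta_j:=\eta(z^j)>0$,
- numbers $t_j\to0^+$ and $r_j=o(\eta_j)$, and a unit vector $u=(u_c,u_w)$,
- vectors $\xi^j\in\hat\partial G(w^j)$ and $v^j\in\partial_{r_j}(u_c^Tc)(x^j)$,

such that

$$h(z^j)/\eta_j\to u,\qquad t_j\xi^j\to u_w,\qquad v^j\to-u_w. \tag{14}$$

We call $G$ *piecewise Lipschitz* if $G=\min_l(\psi_l+\iota_{\mathcal P_l})$ for finitely many locally Lipschitz functions $\psi_l$ and closed convex sets $\mathcal P_l$, where $\iota$ denotes the indicator function. Polyhedral pieces already cover bounds, cardinality and complementarity constraints, finite sets, $\ell_0$ penalties, and all locally Lipschitz regularizers.

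**Proposition 3.1 (Nondegenerate Points)** *A feasible point $x^*$ is nondegenerate in each of the following cases.*

*(a) Condition (8) fails. In the setting of [4], this follows from LICQ.*

*(b) $G$ is piecewise Lipschitz, $c$ is $C^1$ near $x^*$, and for each $\mathcal P_l\ni x^*$ there is $\kappa$ with $\operatorname{dist}(w;\mathcal P_l\cap c^{-1}(0))\le\kappa\|c(w)\|$ for all $w\in\mathcal P_l$ near $x^*$.*

*(c) $G$ is piecewise Lipschitz with polyhedral pieces, and $c$ is piecewise affine.*

*Proof* Suppose that $x^*$ is degenerate. By (G2) and (2), $-u_w\in\partial(u_c^Tc)(x^*)$ and $u_w\in\bar\partial^\infty G(x^*)$. If $u_c=0$, the first inclusion gives $u_w=0$, contradicting $\|u\|=1$. Hence (8) holds, which proves (a).

For (b) and (c), pass to a subsequence on which one piece $(\psi,\mathcal P)$ attains the minimum defining $G(w^j)$. Then $w^j\in\mathcal P$ and $x^*\in\mathcal P$. Let $L$ be a Lipschitz constant of $\psi$ near $x^*$. Testing the regular subgradient inequality along segments in $\mathcal P$ gives $(\xi^j)^T(w-w^j)\le L\|w-w^j\|$ for all $w\in\mathcal P$. Multiplying by $t_j$ and using (14), we obtain

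$$u_w^T(w-w^j)\le o(1)\,\|w-w^j\|\quad\text{uniformly in }w\in\mathcal P. \tag{15}$$

We claim that there are points $\hat x^j\in\mathcal P$ with

$$\|\hat x^j-x^j\|=O(\eta_j),\qquad (v^j)^T(\hat x^j-x^j)=-u_c^Tc(x^j)+o(\eta_j). \tag{16}$$

Given (16), the limits (14) yield

$$u_w^T(\hat x^j-w^j)=u_c^Tc(x^j)+u_w^T(x^j-w^j)+o(\eta_j)=\eta_j+o(\eta_j).$$

This contradicts (15), because $\|\hat x^j-w^j\|=O(\eta_j)$. It remains to prove the claim.

In case (b), let $\hat x^j$ be a point of $\mathcal P\cap c^{-1}(0)$ nearest to $w^j$. Since $\|c(w^j)\|=O(\eta_j)$, the error bound gives the first part of (16). The second part follows from $v^j\to c'(x^*)^Tu_c$ and

$$-c(x^j)=c(\hat x^j)-c(x^j)=c'(x^*)(\hat x^j-x^j)+o(\eta_j).$$

In case (c), cover $\mathbb R^n$ by finitely many polyhedra $\mathcal Q_l$ on which $c(x)=A_lx+b_l$. Pass to a subsequence on which $I=\{l:\mathcal Q_l\cap\mathbb B(x^j,r_j)\neq\emptyset\}$ is constant. Then

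$$v^j\in\operatorname{conv}\{A_l^Tu_c:l\in I\},\qquad A_lx^j+b_l=c(x^j)+O(r_j)\quad(l\in I).$$

The polyhedron $\{x\in\mathcal P: x\in\mathcal Q_l,\ A_lx+b_l=0\text{ for all }l\in I\}$ contains $x^*$, and $x^j$ violates its defining system by $O(\eta_j)$. By Hoffman's theorem [17], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation. The projection $\hat x^j$ of $x^j$ onto this polyhedron therefore satisfies the first part of (16). The second part follows because $A_l(\hat x^j-x^j)=-c(x^j)+O(r_j)$ for every $l\in I$. □

For smooth nonlinear programs, the error bound is the weakest constraint qualification that guarantees bounded multipliers in the safeguarded augmented Lagrangian method [2]. Case (b) gives the same guarantee with a Lipschitz objective.

We next bound the inner iterations. A *phase* is a maximal run of consecutive inner iterations with the same $k$ and $\rho$.

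**Lemma 3.1 (Phases Are Finite)** *In outer iteration $k$ the following hold.*

*(a) Every level used in Line 6 satisfies $\omega\ge\mu_k/(4U)$, and restoration occurs only when $\eta(z)>\mu_k/2$.*

*(b) An overflow occurs only when $\rho\le2(\Delta+Y)$.*

*(c) The number of inner iterations in a phase that starts at $z$ is at most*

$$1+\frac{16U^2\rho}{\sigma\mu_k^2}\Big(\Delta+2YU+\tfrac\rho2\eta(z)^2\Big).$$

*Proof* (a) By Lemma 2.1(a), an unacceptable pair has $\max\{\eta,\omega\}>\mu_k/2$. Restoration requires $\eta>\omega$, so then $\eta>\mu_k/2$. Halving requires $\omega\ge\eta$, so the halved level exceeds $\mu_k/4\ge\mu_k/(4U)$. The first level, $\omega=1$, satisfies the bound because $\mu_k\le U$.

(b) Let $z'$ be the discarded point, $\eta'=\eta(z')$, and $\eta_0=\eta(z^{(0)})$. The $x$-part of $z'$ lies in $\mathcal D$. Line 3 and the monotonicity of the later updates give $\mathcal L_\rho(z',y)\le\mathcal L_\rho(z^{(0)},y)$. Hence

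$$\tfrac\rho2(\eta'-\eta_0)(\eta'+\eta_0)\le\Delta+Y(\eta'+\eta_0).$$

Divide by $\eta'+\eta_0$ and use $\eta'>U\ge1+\eta_0$.

(c) Within a phase, $\mathcal L_\rho$ is nonincreasing and bounded below by $F_{\rm low}-YU$. Its initial value exceeds this bound by at most $\Delta+2YU+\frac\rho2\eta(z)^2$. Every inner iteration except the last achieves (13), at a level bounded below by (a). □

**Lemma 3.2 (Limits of Certificates)** *Let $(z^j,y^j,\rho_j,\omega_j)$ be certified, with $z^j\in\mathcal K$, $\|y^j\|\le Y$, $\rho_j\ge1$, and $\omega_j\le1$. Suppose $z^j\to z^*=(x^*,w^*)$, and put $\lambda^j=y^j-\rho_jh(z^j)$.*

*(a) If $\eta(z^*)=0$, $\omega_j\to0$, and $\lambda^j$ is bounded, then $x^*$ is a KKT point. If $\rho_j$ is also bounded, then (7) holds with $\hat\partial G$ in place of $\bar\partial G$.*

*(b) If $\eta(z^*)=0$ and $\|\lambda^j\|\to\infty$, then $x^*$ is degenerate.*

*(c) If $\eta(z^*)>0$ and $\|\lambda^j\|\to\infty$, then $z^*$ is infeasible stationary.*

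*Proof* Put $r_j=\omega_j/\rho_j$ and $\eta_j=\eta(z^j)$. If $\eta(z^*)=0$, then $x^*=w^*$ is feasible, because $\mathcal X$ is closed.

(a) Pass to a subsequence with $\lambda^j\to\lambda$. Then (11), (G1), and (G2) give $\lambda_w\in\partial(f-\lambda_c^Tc)(x^*)$. By (6), $-\lambda_w\in\bar\partial G(x^*)$, so (7) holds. If $\rho_j\le\bar\rho$, lower semicontinuity lets us pass to the limit in (6):

$$G(w')\ge G(x^*)-\lambda_w^T(w'-x^*)-\tfrac{\bar\rho}2\|w'-x^*\|^2\quad\text{for all }w'.$$

Thus $-\lambda_w\in\hat\partial G(x^*)$.

(b) Since $\rho_j\eta_j\ge\|\lambda^j\|-Y$, the numbers $t_j=1/(\rho_j\eta_j)$ are eventually defined and tend to zero. Also $r_j=\omega_jt_j\eta_j=o(\eta_j)$. Pass to a subsequence with $h(z^j)/\eta_j\to u$. Then

$$-t_j\lambda^j=h(z^j)/\eta_j-t_jy^j\to u.$$

Hence $\xi^j=-\lambda_w^j\in\hat\partial G(w^j)$ satisfies $t_j\xi^j\to u_w$. The function $t_j(f-(\lambda_c^j)^Tc)-u_c^Tc$ has Lipschitz constant $o(1)$ on $\mathcal D$. Multiplying (11) by $t_j$ and applying (G1) therefore gives $v^j\in\partial_{r_j}(u_c^Tc)(x^j)$ with $v^j\to-u_w$. This is (14).

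(c) The construction in (b) applies unchanged, now with $u=h(z^*)/\eta(z^*)$. By (G2),

$$w^*-x^*\in\partial\big(c(x^*)^Tc\big)(x^*)=\partial\big(\tfrac12\|c\|^2\big)(x^*).$$

The equality holds because $\frac12\|c-c(x^*)\|^2$ has strict derivative zero at $x^*$. Moreover, $\rho_j\ge(\|\lambda^j\|-Y)/U\to\infty$. For each $w'\in\mathcal X$, (5) gives

$$\|w^j-x^j+y_w^j/\rho_j\|^2\le\|w'-x^j+y_w^j/\rho_j\|^2+2\big(G(w')-\inf G\big)/\rho_j.$$

In the limit, $w^*\in\operatorname{proj}_{\mathcal X}(x^*)$. □

**Theorem 3.1 (Global Convergence)** *Under Problem Assumption 3.1, the iterates of Algorithm 1 are bounded, and with probability one exactly one of the following occurs.*

1. *There are infinitely many outer iterations, and the penalty parameter stays bounded. Every limit point of $x^{(k)}$ is a KKT point, even with $\hat\partial G$ in (7).*
2. *There are infinitely many outer iterations, and the penalty parameter is unbounded. Every limit point $x^*$ of $x^{(k)}$ is both an AKKT point and an FJ point. If $x^*$ is nondegenerate, then it is a KKT point, and $\lambda^{(k)}$ is bounded along every subsequence converging to $x^*$.*
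3. *Some outer iteration contains infinitely many restorations. Every limit point $z^*$ of the points at which they occur is infeasible stationary, with $0<\eta(z^*)\le\eta(z^{(0)})$.*

*In the first two cases,*

$$\max\{\eta(z^{(k+1)}),\omega^{(k+1)}\}\le(U/\gamma)\,2^{-\lfloor k/K\rfloor}. \tag{17}$$

*Proof* Suppose first that there are infinitely many outer iterations. Lemma 2.1 gives (17), so every limit point is feasible. Each accepted point is certified, with radius $r=\omega/\rho$, and

$$r(1+\|\lambda\|)\le\omega(1+Y+U)\to0.$$

Together with (6) and (11), this gives (9).

If the penalties are bounded, so are the multipliers, and Lemma 3.2(a) gives outcome 1. Otherwise, take a subsequence converging to $x^*$. If $x^*$ is nondegenerate, Lemma 3.2(b) shows that the multipliers are bounded along it, and Lemma 3.2(a) gives (7). If $x^*$ is degenerate, Proposition 3.1(a) gives (8). This is outcome 2.

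Now suppose that outer iteration $k$ never ends. By Lemma 3.1 it has infinitely many phases, so $\rho\to\infty$, and only finitely many phases end in an overflow. The others end in restorations, at certified points with $\eta>\mu_k/2$. At these points $\|\lambda\|\to\infty$, so Lemma 3.2(c) applies. Dividing $\mathcal L_\rho(z,y)\le\mathcal L_\rho(z^{(0)},y)$ by $\rho$ and passing to the limit gives $\eta(z^*)\le\eta(z^{(0)})$. □

*Remark 3.1* In the smooth setting of [4], (9) implies the classical AKKT condition. Outcome 2 then yields KKT points under the cone-continuity property, the weakest constraint qualification under which AKKT implies KKT for every objective [3].

The third outcome in [4] is a minimizer of the violation, because the restoration phase there is assumed to compute one. Without such a solver we obtain stationarity only. If a solver is used once to supply a minimizer $z^{(0)}$ of $\eta$, then our outcome 3 also yields minimizers of $\eta$. A feasible start excludes that outcome.

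*Remark 3.2* The limiting object in outcome 2 cannot be replaced by $\hat\partial G$. Take one block, with $c=0$, $g_1=0$, and

$$\mathcal X=\{x\in[0,1]^2:x_1x_2=0\},\qquad f(x)=|x_1-x_2|-\tfrac12(x_1+x_2).$$

The origin is the unique minimizer and the only KKT point. Its regular normal cone is $\mathbb R^2_-$, while the coordinates of every element of $\partial f(0)$ sum to $-1$. No point therefore satisfies (7) with $\hat\partial G$.

We now bound the work. An *evaluation* is one value of $(f,c)$ or one partial gradient $\nabla_i(f-\lambda_c^Tc)$. Optional work in Line 4 is not counted.

**Theorem 3.2 (Work Bound)** *Let Problem Assumption 3.1 hold, and fix $B>Y$ and $\epsilon\in(0,1)$. Stop Algorithm 1 at the first certified tuple with $\max\{\eta(z),\omega\}\le\epsilon$ or $\|\lambda\|>B$.*

*(a) The method stops within $C\epsilon^{-3}$ inner iterations, and the expected number of evaluations is at most $Cp\epsilon^{-5}$. The constant $C$ depends only on $B,M,\Delta,U,Y,\rho^{(0)}$, and $\gamma$.*

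*(b) Suppose that all feasible points are nondegenerate and that $\mathcal K$ contains no infeasible stationary pair. Then there is a $B$, independent of $\epsilon$ and of the run, for which no certified tuple has $\|\lambda\|>B$.*

The first stopping test gives an $\epsilon$-KKT point:

$$\|c(x)\|\le\epsilon,\qquad\|x-w\|\le\epsilon,\qquad\operatorname{dist}\big(0;\ \partial_\epsilon(f-\lambda_c^Tc)(x)+\hat\partial G(w)\big)\le\epsilon.$$

Under the second test, $\rho\eta(z)>B-Y$. Dividing (6) and (11) by $\rho\eta(z)$ then gives stationarity conditions for the violation, with error $O(1/(B-Y))$.

*Proof* (a) Consider the run up to the stop. Every outer iteration reached has $\mu_k>\epsilon$. Put

$$C_1=\max\{\rho^{(0)}U,\ 4(\Delta+Y)U,\ 2(B+Y)\}.$$

We claim that every phase starts with

$$\rho\,\eta(z)\le C_1,\qquad\rho\le2C_1/\mu_k. \tag{18}$$

For the first phase, and after an overflow, this follows from $\eta\le U$, $\mu_k\le U$, and Lemma 3.1(b). Every other phase follows a certificate, at which $\rho\eta(z)=\|y-\lambda\|\le B+Y$. After a restoration, $\rho$ doubles and $\eta(z)>\mu_k/2$, so (18) holds. After an acceptance, neither $\rho$ nor $\mu_k$ increases, so (18) persists.

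By Lemma 3.1(c) and (18), each phase has $O(\rho/\mu_k^2)$ inner iterations. Within an outer iteration, the penalties double and are at most $2C_1/\mu_k$. Outer iteration $k$ thus has $O(\mu_k^{-3})$ inner iterations.

By Lemma 4.2, a decrease step has conditional expected cost $O(p(1+\|\lambda\|)^2/\omega^2)$. At $\omega=1$ this is $O(p\mu_k^{-2})$, because $\|\lambda\|\le Y+\rho U$. Lower levels are reached only after a certificate at the same point, so there $\|\lambda\|\le B$. These levels decrease geometrically and are at least $\mu_k/(4U)$, so their cost bounds also sum to $O(p\mu_k^{-2})$.

Finally, Lemma 2.1(b) gives

$$\sum_{k:\,\mu_k>\epsilon}\mu_k^{-q}\le K\sum_{l\ge0}(2^l\epsilon)^{-q}\le2K\epsilon^{-q}\qquad(q=3,5).$$

The case $q=3$ bounds the inner iterations. The case $q=5$ bounds the sum of the conditional expected costs along every run. Taking expectations proves (a).

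(b) Otherwise there are certified tuples as in Lemma 3.2 with $\|\lambda^j\|\to\infty$. Their points have a convergent subsequence in $\mathcal K$, and Lemma 3.2(b) or (c) contradicts the hypothesis. □

## 4 Sufficient Decrease with Randomized Block Steps

The decrease condition in [4, Eq. (13)] is linear in the first-order error. No fixed constant can satisfy it in general: for $x^2/2$, the entire remaining decrease is $\omega^2/2$. We prove the quadratic condition (13) directly and use none of the lemmas of [4].

### 4.1 A Block Search for Descent or a Certificate

The search below samples gradients on a trial segment, as in [29], and perturbs the sample points, as in [11, 25]. It updates the trial displacement by gradient steps, as in [10]. Here each update changes one block, and no Lipschitz constant is required. Fix $a=1/128$.

**Algorithm 2: Block search for $\varphi$ at $x$, with radius $r$ and level $\omega$**

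```
1  for N = 1, 2, 4, ... do                                  // one trial
2     T ← pN,   α ← r/(ωT),   ν ← r/(2N),   d_0 ← 0
3     for t = 1, ..., T do
4        draw i ∈ {1,...,p}, s ∈ [0,1], b ∈ B(0,1), uniformly and independently
5        q_t ← x + s d_(t−1) + ν b
6        ζ_t ← p E_i ∇_i φ(q_t),   d_t ← d_(t−1) − α ζ_t
7        if ‖d_t‖ > r/2 then abandon this trial
8        if φ(x + d_t) ≤ φ(x) − aωr then return d_t
9     v ← mean of ∇φ at N independent uniform draws from q_1, ..., q_T
10    if ‖v‖ ≤ ω then return v
```

**Lemma 4.1 (Block Search)** *Let $\varphi$ be $L$-Lipschitz near $\mathbb B(x,r)$, with $L\ge\omega$. Almost surely, Algorithm 2 returns either*

- *a vector $d$ with $\|d\|\le r$ and $\varphi(x+d)\le\varphi(x)-a\omega r$, or*
- *a vector $v\in\partial_r\varphi(x)$ with $\|v\|\le\omega$.*

*The expected number of function values and partial gradients is $O(pL^2/\omega^2)$, with an absolute constant.*

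*Proof* Each $q_t$ lies in $\mathbb B(x,r)$ and has a density. By Rademacher's theorem, $\nabla\varphi(q_t)$ exists almost surely, and it then belongs to $\partial\varphi(q_t)$. Any output therefore has the stated properties.

We show that a trial with $N\ge L^2/(a\omega^2)$ fails with probability less than $1/4$. Let $\mathcal A_t$ be the event that step $t$ is executed, and let $\mathbb E_t$ denote expectation given the earlier steps. Averaging over the block index gives

$$\mathbb E_t[\zeta_t\mid q_t]=\nabla\varphi(q_t),\qquad \mathbb E_t[\|\zeta_t\|^2\mid q_t]=p\|\nabla\varphi(q_t)\|^2\le pL^2.$$

The average $\varphi_\nu(q)=\mathbb E\,\varphi(q+\nu b)$ has gradient $\mathbb E\,\nabla\varphi(q+\nu b)$ and differs from $\varphi$ by at most $L\nu$. On $\mathcal A_t$ we have $\varphi(x+d_{t-1})>\varphi(x)-a\omega r$. Integrating over $s$, and using $2L\nu=Lr/N\le a\omega r$, we obtain

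$$\mathbb E_t[\zeta_t^Td_{t-1}]=\varphi_\nu(x+d_{t-1})-\varphi_\nu(x)\ge-2a\omega r.$$

Consequently, on $\mathcal A_t$,

$$\mathbb E_t\|d_t\|^2\le\|d_{t-1}\|^2+4a\alpha\omega r+\alpha^2pL^2.$$

Freeze $d_t$ once the trial stops. Summing over $t$ gives

$$\mathbb E\|d_T\|^2\le4ar^2+\frac{r^2L^2}{\omega^2N}\le5ar^2.$$

By Markov's inequality, the trial is abandoned with probability at most $20a$.

If Line 9 is reached, then $\|T^{-1}\sum_t\zeta_t\|=\|d_T\|/(\alpha T)\le\omega/2$. Define

$$e_1=\frac1T\sum_{t=1}^T\mathbf 1_{\mathcal A_t}\big(\nabla\varphi(q_t)-\zeta_t\big),\qquad e_2=v-\frac1T\sum_{t=1}^T\nabla\varphi(q_t),$$

with $e_2=0$ if Line 9 is not reached. The terms of $e_1$ are martingale differences, so $\mathbb E\|e_1\|^2\le pL^2/T=L^2/N$. Given all the steps, $e_2$ has mean zero and second moment at most $L^2/N$. Hence $\mathbb E\|e_1+e_2\|^2\le2a\omega^2$. Failure in Line 10 requires $\|e_1+e_2\|>\omega/2$, which has probability at most $8a$. The total failure probability is at most $28a<1/4$.

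Let $N_*$ be the least power of two with $N_*\ge L^2/(a\omega^2)$. A trial costs $O(pN)$, and the trial with $N=2^lN_*$ is reached with probability at most $4^{-l}$. The search therefore terminates almost surely, with expected cost $O(pN_*)$. □

### 4.2 Backtracking on the Radius

To perform the decrease step at $(z,y,\rho,\omega)$, freeze $\lambda=y-\rho h(z)$ and set

$$\varphi(q)=f(q)-\lambda_c^Tc(q)-\lambda_w^Tq.$$

Run Algorithm 2 successively for $r=\omega/\rho,\ \omega/(2\rho),\ \omega/(4\rho),\dots$, and stop in either of two cases.

- If it returns $v$, declare the tuple certified.
- If it returns $d$ and $\mathcal L_\rho((x+d,w),y)\le\mathcal L_\rho(z,y)-a\omega r/2$, return $x^+=x+d$.

**Lemma 4.2 (Block Steps Give Sufficient Decrease)** *Let $z\in\mathcal K$ satisfy (5), and let $\rho\ge1$ and $0<\omega\le1$. Almost surely, the decrease step either verifies (11) or achieves (13) with $\sigma=2^{-16}M^{-2}$. Its expected number of evaluations is*

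$$O\big(pM^2(1+\log M)(1+\|\lambda\|)^2/\omega^2\big).$$

*Proof* We have $r\le1$, and $\varphi$ is $M(1+\|\lambda\|)$-Lipschitz on $\mathbb B(x,2)$, so Lemma 4.1 applies. An output $v$ proves (11), because $r\le\omega/\rho$. For an output $d$, identity (4) gives

$$\mathcal L_\rho((x+d,w),y)-\mathcal L_\rho(z,y)\le-a\omega r+\tfrac12\rho M^2r^2.$$

The test therefore succeeds once $r\le a\omega/(\rho M^2)$. At most $9+2\log_2M$ radii are tried, and each is at least $a\omega/(2\rho M^2)$. The decrease is thus at least $a^2\omega^2/(4M^2\rho)$, and the cost bound follows from Lemma 4.1. □

*Remark 4.1* For $C^2$ data no randomization is needed. Certify the tuple if $\|\nabla\varphi(x)\|\le\omega$. Otherwise take an Armijo step, of initial length one, in the block with the largest partial gradient. Since $\nabla_x\mathcal L_\rho$ is $O(\rho)$-Lipschitz on $\mathcal D$, (13) holds with a constant that depends on $p$. Theorem 3.1 is then deterministic.

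## 5 Nonsmooth Bilinear Optimization: Robust Sparse Matrix Factorization

Let $D$ be a data matrix observed on an index set $\mathcal S$. A robust, sparse version of the factorization and completion model in [4] is

$$\min_{V,H,Z}\ \sum_{(i,l)\in\mathcal S}|Z_{il}-D_{il}|\quad\text{s.t.}\quad Z=VH,\quad 0\le V,H\le\beta,\quad\|H_{:,l}\|_0\le s\ \text{ for all }l, \tag{19}$$

where $0<\beta<\infty$. The blocks are $V$, $Z$, and the columns of $H$. Step (5) is explicit: it clips the entries of the factors, and in each column of $H$ it retains only those with the $s$ largest values before clipping.

**Corollary 5.1** *From any starting point, Algorithm 1 applied to (19) almost surely performs infinitely many outer iterations. Its multipliers $\lambda^{(k)}$ are bounded, and every limit point is a KKT point for the limiting normal cone. An $\epsilon$-KKT point is found with $O(p\epsilon^{-5})$ expected evaluations.*

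*Proof* Here $c=Z-VH$. A bound on $\|c\|+\operatorname{dist}(\cdot\,;\mathcal X)$ bounds $V$ and $H$, and then $Z$. Problem Assumption 3.1 therefore holds.

Since $Z$ is unconstrained, the $Z$-component of (8) reads $u_c=0$. Every feasible point is thus nondegenerate by Proposition 3.1(a). Likewise, the $Z$-component of (10) gives $c(x^*)=0$, after which (10) gives $x^*=w^*$. Hence no infeasible stationary pair exists. Theorems 3.1 and 3.2 complete the proof. □

## 6 Conclusion

Filter-guided ADMM can be made to converge without differentiability of the coupling functions, convexity of the block sets, continuity of the regularizers, or monotonicity of the penalty parameter. The main changes to the method of [4] are a split copy of each block, a two-sided filter envelope, and a randomized block step that yields either descent or a certificate. We do not claim that the exponent in Theorem 3.2 is optimal, and smooth problems admit better rates. We have not tested the method numerically.
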